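\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\dettwo}{\mathrm{det}_2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Feldman--H\'ajek Dichotomy For Log-Concave Measures\\ On Hilbert Space}
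\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two probability measures have a geometric mixture exactly when they are not mutually singular. For Gaussian measures on a Hilbert space, the Feldman--H\'ajek theorem turns this weak condition into equivalence. We prove that \emph{every} log-concave measure is either singular or absolutely continuous with respect to \emph{every} measure that is quasi-invariant and ergodic under a linear space of translations. The reference measure may be Gaussian, a product measure with positive densities, or an extremal Gibbs measure with positive conditional densities. No smoothness is assumed of either measure. The proof rests on a zero-one law: the tail $\sigma$-algebra of a log-concave measure is either trivial or without atoms. For smooth reference measures we also show that non-singularity forces a finite Kullback--Leibler divergence. This gives an explicit criterion for absolute continuity with respect to a Gaussian measure, and shows that the geometric Jensen--Shannon divergence between smooth log-concave measures is finite whenever it is defined.
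\end{abstract}

\section{Introduction}

We begin with the quantities that motivate this work. Let $\mu_0,\mu_1$ be probability measures with densities $p_0,p_1$ with respect to a common dominating measure. Let $\KL$ denote the Kullback--Leibler divergence. The Jensen--Shannon divergence is
\[
\JS(\mu_0\|\mu_1)=\tfrac12\KL\left(\mu_0\middle\|\tfrac{\mu_0+\mu_1}{2}\right)+\tfrac12\KL\left(\mu_1\middle\|\tfrac{\mu_0+\mu_1}{2}\right).
\]

{\bf Geometric mixtures}. Let $0<\alpha<1$ and $Z_\alpha=\int p_0^{1-\alpha}p_1^{\alpha}$. The geometric mixture $\mu_\alpha$ has density $p_0^{1-\alpha}p_1^\alpha/Z_\alpha$, and the geometric Jensen--Shannon divergence \cite{Nielsen19} is
\[
\JS_{G_\alpha}(\mu_0\|\mu_1)=(1-\alpha)\KL(\mu_0\|\mu_\alpha)+\alpha\KL(\mu_1\|\mu_\alpha).
\]
Both are defined if and only if $Z_\alpha>0$, that is, if and only if $\mu_0$ and $\mu_1$ are not mutually singular. In general, this says only that some part of one measure is equivalent to some part of the other.

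{\bf The Gaussian setting}. Gaussian measures that are not mutually singular are equivalent and have finite KL divergence, by the theorem of Feldman \cite{Feldman} and H\'ajek \cite{Hajek}. Minh and Nielsen \cite{MinhNielsen} use this to extend $\JS_{G_\alpha}$ to Hilbert space. They fix a Gaussian measure as a substitute for Lebesgue measure and compute with densities on its equivalence class. One would like to know which other measures can be treated in this way, and against which reference measures.

On $\R^n$ there is a classical answer. By Borell's theorem \cite{Borell}, a log-concave measure is either singular or absolutely continuous with respect to Lebesgue measure. The infinite-dimensional counterparts of Lebesgue measure are the measures that are quasi-invariant and ergodic under translations, and they form many mutually singular classes. Our main result, Theorem \ref{thm:dichotomy}, is that each log-concave measure obeys the dichotomy with respect to all of them.

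{\bf Earlier dichotomies}. Kakutani's theorem \cite{Kakutani} compares two product measures, and the Feldman--H\'ajek theorem compares two Gaussian measures. Two measures that are both quasi-invariant and ergodic are also equivalent or singular \cite{Skorohod,Kanter,Okazaki}. These results impose the same structure on both measures. A log-concave measure need not be ergodic, and it can be singular to each of its nonzero translates \cite{Closability}. The closest results for general log-concave measures are Borell's zero-one law for affine subspaces \cite{Borell} and Krugova's dichotomy between such a measure and its own translates \cite{Krugova}. The additional ingredient that we need is a zero-one law for atoms of the tail $\sigma$-algebra, Theorem \ref{thm:zero-one}. Its proof uses the normalizing factor of a geometric mixture. To our knowledge, Theorems \ref{thm:dichotomy} and \ref{thm:zero-one} are new.

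Section \ref{sec:dichotomy} states these two theorems. Section \ref{sec:entropy} treats the finiteness of $\KL$ and $\JS_{G_\alpha}$. All proofs are in Section \ref{sec:proofs}.

\section{Background on measures on Hilbert space}

Let $\Hcal$ be a real separable Hilbert space with orthonormal basis $\{e_k\}$, and let $\Pcal(\Hcal)$ be the set of its Borel probability measures. The translate of $\mu$ by $h$ is $\mu^h=\mu(\cdot-h)$. Any two probability measures on $\R^{\mathbb N}$ are carried by a common weighted $\ell^2$ space, so our results apply to random sequences as well. The letter $c$ denotes absolute constants.

{\bf Log-concave measures}. A measure $\mu\in\Pcal(\Hcal)$ is \emph{log-concave} if
\[
\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t
\]
for all compact $A,B$ and $0<t<1$. Equivalently, each finite-dimensional continuous linear image of $\mu$ has a log-concave density on the affine hull of its support \cite{Borell}. Such a measure has a mean and a trace class covariance operator. We repeatedly use Pr\'ekopa's theorem \cite{Prekopa}: if $f(y,z)$ is log-concave on $\R^n\times\R^d$, then $y\mapsto\int f(y,z)\,dz$ is log-concave. We also need the following result. For earlier uses of it in infinite dimensions, see \cite{BobkovMelbourne}.

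\begin{theorem}[\textbf{Localization lemma} \cite{LS,KLS}]\label{thm:localization}
Let $g_1,g_2$ be continuous integrable functions on $\R^n$ with positive integrals. Then there are $y_0,y_1\in\R^n$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that, with $y_t=(1-t)y_0+ty_1$,
\[
\int_0^1 g_i(y_t)\,\ell(t)^{n-1}dt>0,\qquad i=1,2.
\]
\end{theorem}

{\bf Quasi-invariant ergodic measures}. Let $\Dcal\subset\Hcal$ be a linear subspace, not necessarily closed. A measure $\nu\in\Pcal(\Hcal)$ is \emph{quasi-invariant} under $\Dcal$ if $\nu^h\sim\nu$ for all $h\in\Dcal$. It is \emph{ergodic} under $\Dcal$ if each Borel set $B$ satisfying $\nu(B\triangle(B+h))=0$ for all $h\in\Dcal$ has measure $0$ or $1$. The standard examples are the following.
\begin{itemize}
\item Every Gaussian measure $\Ncal(m,C)$, with $\Dcal=\range(C^{1/2})$ \cite{Bogachev}.
\item Every measure whose coordinates $\la x,e_k\ra$ are independent with positive densities, with $\Dcal=\mathrm{span}\{e_k\}$. Here ergodicity follows from Kolmogorov's zero-one law.
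\item Every extremal Gibbs measure of real spins whose finite-volume conditional laws have positive densities, with the same $\Dcal$. Extremality is equivalent to tail triviality \cite{Georgii}.
\end{itemize}

{\bf Gaussian measures}. Below, $\dettwo$ is the Hilbert--Carleman determinant.

\begin{theorem}[\cite{Feldman,Hajek,Bogachev,Minh}]\label{thm:FH}
Let $\mu_*=\Ncal(m_*,C_*)$ with $\ker C_*=\{0\}$. Then $\Ncal(m,C)\sim\mu_*$ if both of the following hold, and $\Ncal(m,C)\perp\mu_*$ otherwise:
\begin{enumerate}
\item[(1)] $m-m_*\in\range(C_*^{1/2})$;
\item[(2)] $C=C_*^{1/2}(I-S)C_*^{1/2}$, with $S$ self-adjoint and Hilbert--Schmidt and $I-S>0$.
\end{enumerate}
In the equivalent case, $\KL(\Ncal(m,C)\|\mu_*)=\frac12\|C_*^{-1/2}(m-m_*)\|^2-\frac12\log\dettwo(I-S)$.
\end{theorem}

{\bf Poincar\'e inequality}. The Poincar\'e constant of a measure $\mu$ on $\R^n$ is the least $K$ such that $\Var_\mu f\le K\int|\nabla f|^2d\mu$ for all Lipschitz $f$. The next theorem is the recently proved Kannan--Lov\'asz--Simonovits conjecture. It is used only for the results of Section \ref{sec:entropy}.

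\begin{theorem}[\cite{BKL}, Theorem 1.1; see also \cite{BK}]\label{thm:KLS}
A log-concave probability density on $\R^n$ with covariance matrix $\Sigma$ has Poincar\'e constant at most $c\|\Sigma\|$, where $\|\cdot\|$ is the operator norm.
\end{theorem}

\section{Dichotomy Between Log-Concave Measures And Ergodic Measures}\label{sec:dichotomy}

\begin{theorem}[\textbf{Dichotomy for log-concave measures}]\label{thm:dichotomy}
Let $\nu\in\Pcal(\Hcal)$ be quasi-invariant and ergodic under a linear subspace $\Dcal\subset\Hcal$. Then every log-concave $\mu\in\Pcal(\Hcal)$ satisfies
\[
\mu\perp\nu\qquad\text{or}\qquad\mu\ll\nu .
\]
In the second case, $\mu\sim\nu$ if and only if $\mu$ is quasi-invariant under $\Dcal$.
\end{theorem}

Thus $d\mu/d\nu$ exists as soon as the geometric mixture of $\mu$ and $\nu$ does. Applying the theorem twice to a pair of Gaussian measures recovers the dichotomy in Theorem \ref{thm:FH}. We also obtain a form of Kakutani's theorem in which only one measure is a product.

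\begin{corollary}[\textbf{Log-concave versus product measures}]\label{cor:product}
Suppose that under $\nu$ the coordinates $x_k=\la x,e_k\ra$ are independent, with arbitrary densities $q_k$. Let $\Omega=\{x:q_k(x_k)>0\ \forall k\}$. If $\mu$ is log-concave and not singular to $\nu$, then the absolutely continuous part of $\mu$ with respect to $\nu$ is $\mu|_\Omega$.
\end{corollary}

{\bf Tail $\sigma$-algebras}. Call a $\sigma$-algebra on $\Hcal$ \emph{linear} if it is generated by countably many continuous linear functionals. A \emph{tail $\sigma$-algebra} is the intersection $\Tcal$ of a decreasing sequence of linear $\sigma$-algebras. An \emph{atom} of $\mu$ in $\Tcal$ is a set $A\in\Tcal$ with $\mu(A)>0$ such that every $B\in\Tcal$ contained in $A$ has measure $0$ or $\mu(A)$.

\begin{theorem}[\textbf{Zero-one law for tail atoms}]\label{thm:zero-one}
Let $\mu\in\Pcal(\Hcal)$ be log-concave and let $\Tcal$ be a tail $\sigma$-algebra. Then every atom of $\mu$ in $\Tcal$ has measure one. In other words, $\Tcal$ is either trivial or without atoms under $\mu$.
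\end{theorem}

The second alternative occurs, and linear functionals need not detect it. Let $X_k=\zeta_k+T/k$, where the $\zeta_k$ are standard exponential, $T$ is uniform on $[0,1]$, and all are independent. (A related construction appears in \cite{Closability}.) The sequence has a log-concave law. By the Borel--Cantelli lemma, $T=\liminf kX_k$ almost surely, so its tail is not trivial. However, $\Var(\sum a_kX_k)$ is comparable to $\sum a_k^2$. Hence the closed spans in $L^2$ of $\{X_k-\E X_k\}_{k>N}$ intersect in $\{0\}$.

{\bf Role of the hypotheses}. None of the three hypotheses of Theorem \ref{thm:dichotomy} can be dropped. Let $G\sim\mu_*=\Ncal(0,C_*)$, let $v\notin\range(C_*^{1/2})$, and let $T$ be a real random variable independent of $G$. There are $f_j\in\Hcal$ with $\la f_j,v\ra=1$ and $\|C_*^{1/2}f_j\|\le2^{-j}$, so $T=\lim_j\la f_j,G+Tv\ra$ almost surely.
\begin{itemize}
\item \emph{Ergodicity.} Take $T$ uniform on $[0,2]$, and then on $[1,3]$. The two laws of $G+Tv$ are log-concave and quasi-invariant under $\range(C_*^{1/2})$. They are not singular, and neither is absolutely continuous with respect to the other.
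\item \emph{Log-concavity.} For $T$ uniform on $\{0,1\}$, the law of $G+Tv$ violates the dichotomy with respect to $\mu_*$.
\item \emph{Quasi-invariance.} Let $\mu=\mu_*$, and let $\nu$ be $\mu_*$ conditioned on a half-space. The dichotomy fails although $\nu$ has trivial tail in the eigenbasis of $C_*$. Exchanging the two measures shows that $\ll$ cannot be replaced by $\sim$.
\end{itemize}

\section{Kullback--Leibler And Geometric Jensen--Shannon Divergences For Log-Concave Measures}\label{sec:entropy}

In Theorem \ref{thm:dichotomy}, the divergence $\KL(\mu\|\nu)$ can be infinite when $\mu\sim\nu$. On $\R$, take $\mu=\Ncal(0,1)$ and $\nu$ with density proportional to $\exp(-e^{x^2})$. A one-sided bound on the potential of $\nu$ excludes this.

\begin{definition}[\textbf{Smooth measures}]
Let $\nu\in\Pcal(\Hcal)$ have finite second moment and an injective covariance operator, with eigenvalues $\sigma_k^2$ and orthonormal eigenvectors $\phi_k$. Put $\xi_k=\la x,\phi_k\ra/\sigma_k$. For $\kappa\ge1$, we call $\nu$ \emph{$\kappa$-smooth} if, for each $n$, the law of $(\xi_1,\dots,\xi_n)$ under $\nu$ has a positive density $e^{-W_n}$ such that $\frac\kappa2|\xi|^2-W_n(\xi)$ is convex.
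\end{definition}

Nondegenerate Gaussian measures are $1$-smooth. If $\pi$ is any measure with finite second moment and injective covariance $C$, then $\pi*\Ncal(0,\gamma C)$ is $(1+1/\gamma)$-smooth, because Laplace transforms are log-convex. This convolution is log-concave whenever $\pi$ is.

Write $\delta(\mu,\nu)=\int\min(d\mu,d\nu)$. It is positive exactly when $\mu$ and $\nu$ are not singular.

\begin{theorem}[\textbf{Finiteness of the KL divergence}]\label{thm:KL}
Let $\mu$ be log-concave and let $\nu$ be $\kappa$-smooth. If $\delta=\delta(\mu,\nu)>0$, then
\[
\KL(\mu\|\nu)\le c\,\kappa\,\delta^{-7}\,\JS(\mu\|\nu)<\infty .
\]
\end{theorem}

We have not optimized the power of $\delta$. For isotropic log-concave $\mu$ and standard Gaussian $\nu$ on $\R^n$, Meckes and Meckes \cite[Proposition 7]{Meckes} bound $\KL(\mu\|\nu)$ by the total variation distance times a factor of order at least $n$. A bound of that kind does not pass to Hilbert space. Lee and Ma \cite{LeeMa} prove dimension-free comparisons for Gaussian location mixtures with compactly supported mixing laws.

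For a Gaussian reference measure, the classical criterion needs exactly one more condition, and that condition involves $\mu$ alone.

\begin{corollary}[\textbf{Feldman--H\'ajek criterion for log-concave measures}]\label{cor:FH}
Let $\mu$ be log-concave with mean $m$ and covariance $C$, and let $\mu_*=\Ncal(m_*,C_*)$ with $\ker C_*=\{0\}$. Then $\mu\ll\mu_*$ if conditions (1) and (2) of Theorem \ref{thm:FH} hold together with
\begin{enumerate}
\item[(3)] $\KL(\mu\|\Ncal(m,C))<\infty$,
\end{enumerate}
and $\mu\perp\mu_*$ otherwise. In the first case,
\[
\KL(\mu\|\mu_*)=\KL(\mu\|\Ncal(m,C))+\tfrac12\|C_*^{-1/2}(m-m_*)\|^2-\tfrac12\log\dettwo(I-S).
\]
\end{corollary}

\begin{corollary}[\textbf{Geometric Jensen--Shannon divergence}]\label{cor:GJS}
Let $\mu_0,\mu_1$ be log-concave and $\kappa$-smooth. Then either $\mu_0\perp\mu_1$, or $\mu_0\sim\mu_1$ and, for $0<\alpha<1$,
\[
\JS_{G_\alpha}(\mu_0\|\mu_1)\le c\,\alpha(1-\alpha)\,\kappa\,\delta(\mu_0,\mu_1)^{-7}\,\JS(\mu_0\|\mu_1).
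\]
In the second case we also have $\JS(\mu_0\|\mu_1)\le\JS_{G_{1/2}}(\mu_0\|\mu_1)$.
\end{corollary}

No relation between the two covariance operators is assumed here.

\section{Proofs of Main Results}\label{sec:proofs}

For finite measures $P,Q$ and a sub-$\sigma$-algebra $\Fcal$, let
\[
Z_\Fcal(P,Q)=\int\sqrt{dP|_\Fcal\;dQ|_\Fcal}
\]
be the normalizing factor, for $\alpha=1/2$, of their restrictions to $\Fcal$. We omit $\Fcal$ when it is the Borel $\sigma$-algebra. Along a monotone sequence $\Fcal_j$, the densities of the restrictions with respect to $P+Q$ are bounded martingales or reversed martingales. Hence
\begin{equation}\label{eq:martingale}
Z_{\Fcal_j}(P,Q)\to Z_\Fcal(P,Q)\qquad\text{if }\Fcal_j\uparrow\Fcal\text{ or }\Fcal_j\downarrow\Fcal .
\end{equation}

\subsection{Proof of the zero-one law}

The idea is as follows. Any event $A$ can be predicted almost perfectly from a slightly noisy observation $y$ of finitely many coordinates. If $0<\mu(A)<1$, localization produces a segment along which the conditional probability of $A$ passes abruptly from nearly $1$ to nearly $0$. The conditional laws on $\Tcal$ at two nearby points are then almost singular. If $A$ is an atom, the conditional laws on $\Tcal$ are almost equal at any two points that predict $A$, however far apart. These two facts are incompatible with the following lemma.

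\begin{lemma}\label{lem:Z}
Let $\mu$ be log-concave and let $\Tcal$ be a tail $\sigma$-algebra. Let $U:\Hcal\to\R^n$ be continuous and linear, let $\varphi$ be a Gaussian density on $\R^n$, and put $\omega_y(dx)=\varphi(y-Ux)\,\mu(dx)$. Then $(y,y')\mapsto Z_\Tcal(\omega_y,\omega_{y'})$ is log-concave on $\R^{2n}$.
\end{lemma}

\begin{proof}
First consider $\Fcal=\sigma(L)$, where $L$ is a continuous linear map of finite rank. On the affine hull of the support of $(Lx,Ux)$, choose affine coordinates $(z,w)$ such that $z$ and $Lx$ determine each other. Then $(z,w)$ has a log-concave density $f$, and $Ux=u(z,w)$ for an affine map $u$. If $z$ or $w$ has dimension zero, the corresponding integration below is omitted. Under $\omega_y$, the variable $z$ has density
\[
g(y,z)=\int\varphi(y-u(z,w))\,f(z,w)\,dw .
\]
By Pr\'ekopa's theorem, $g$ is jointly log-concave. A second application shows that
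\[
Z_\Fcal(\omega_y,\omega_{y'})=\int\sqrt{g(y,z)\,g(y',z)}\,dz
\]
is log-concave in $(y,y')$.

A linear $\sigma$-algebra is an increasing limit of such $\Fcal$, and $\Tcal$ is a decreasing limit of linear $\sigma$-algebras. Pointwise limits preserve log-concavity, so two applications of \eqref{eq:martingale} finish the proof.
\end{proof}

\begin{lemma}\label{lem:1D}
Let $q$ be a positive log-concave probability density on a bounded open interval $I$, and let $a:I\to[0,1]$ be Borel. Let $\rho:I^2\to[0,1]$ satisfy $\rho(t,t)=1$ and
\begin{equation}\label{eq:sandwich}
\sqrt{a(s)a(t)}\le\rho(s,t)\le\sqrt{a(s)a(t)}+\sqrt{(1-a(s))(1-a(t))}.
\end{equation}
Assume that $\Phi(s,t)=\sqrt{q(s)q(t)}\,\rho(s,t)$ is log-concave. If $b>0$ and both $\int aq$ and $\int(1-a)q$ are at least $6b$, then
\[
\int a(1-a)\,q\ge b^6/100 .
\]
\end{lemma}

\begin{proof}
Note that $b\le1/12$. Rescale the variable so that $\sup q=1$. Let $F$ be the distribution function of $q$. By Pr\'ekopa's theorem $F$ and $1-F$ are log-concave, so $q/F$ is nonincreasing and $q/(1-F)$ is nondecreasing. Thus $q(t)\ge F(t)q(s)$ for $s\ge t$, and $q(t)\ge(1-F(t))q(s)$ for $s\le t$. It follows that $q\ge\min(F,1-F)$. Define the intervals
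\[
J=\{2b\le F\le1-2b\},\qquad J'=\{b\le F\le1-b\}.
\]
Writing $|\cdot|$ for Lebesgue measure, and using that $F$ is $1$-Lipschitz, we have
\begin{equation}\label{eq:bulk}
b\le q\le1\ \text{ on }J',\qquad |J'|\le1/b,\qquad J+[-b,b]\subset J'.
\end{equation}

Suppose that $\int a(1-a)q<b^6/100$. Put $\varepsilon=b^2/25$ and split $J$ into
\[
E_0=J\cap\{a\le\varepsilon\},\qquad E_1=J\cap\{a\ge1-\varepsilon\},\qquad E=J\setminus(E_0\cup E_1).
\]
On $E$ we have $a(1-a)q\ge\varepsilon b/2$, so $|E|<r:=b^3/2$. Moreover,
\[
6b\le\int aq\le4b+|E_1|+|E|+\varepsilon ,
\]
which gives $|E_1|>b$. In the same way $|E_0|>b$. In particular, there are $s_0,s_1\in E_1$ with $|s_1-s_0|\ge b$.

There are also $s\in E_1$ and $t\in E_0$ with $|s-t|<r$. Otherwise the $1$-Lipschitz function $\mathrm{dist}(\cdot,E_1)$ would take every value in $(0,r)$ on the interval $J$, and would take these values only on $E$. That would force $|E|\ge r$.

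Order $s_0,s_1$ so that $s_1-s_0$ has the sign of $t-s$, and set
\[
\tau=\frac{t-s}{s_1-s_0}\in(0,b^2/2),\qquad w=\frac{s-\tau s_0}{1-\tau}.
\]
Then
\[
(s,t)=\tau\,(s_0,s_1)+(1-\tau)\,(w,w).
\]
By \eqref{eq:bulk}, $|w-s|=\frac{\tau}{1-\tau}|s-s_0|\le2\tau/b\le b$, so $w\in J'$ and $\Phi(w,w)=q(w)\ge b$. The lower bound in \eqref{eq:sandwich} gives $\Phi(s_0,s_1)\ge b(1-\varepsilon)\ge b/2$. By log-concavity, $\Phi(s,t)\ge b/2$. But the upper bound in \eqref{eq:sandwich} gives $\Phi(s,t)\le\rho(s,t)\le2\sqrt\varepsilon=2b/5$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:zero-one}}]
Suppose that $A\in\Tcal$ is an atom with $\mu(A)<1$. Put
\[
b=\tfrac17\min\{\mu(A),1-\mu(A)\}>0,\qquad\eta=b^6/100 .
\]
Let $X\sim\mu$. Bounded continuous functions of finitely many coordinates are dense in $L^2(\mu)$. Hence there are $n\ge2$ and a bounded continuous $f$ on $\R^n$ such that $\E(\one_A(X)-f(UX))^2<b\eta$, where $Ux=(\la x,e_k\ra)_{k\le n}$. Let $Y=UX+\sqrt\gamma\,G$, with $G$ an independent standard Gaussian vector. By dominated convergence, we can fix $\gamma>0$ so that $\E(\one_A(X)-f(Y))^2<b\eta$.

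Define $\omega_y$ as in Lemma \ref{lem:Z}, with $\varphi$ the density of $\sqrt\gamma\,G$. The density of $Y$ is $p(y)=\omega_y(\Hcal)>0$, and $a(y)=\omega_y(A)/p(y)$ is the conditional probability of $\{X\in A\}$ given $Y=y$. Both functions are continuous. Conditional expectation minimizes the mean square error, so
\[
\int a(1-a)\,p=\E(\one_A(X)-a(Y))^2<b\eta .
\]
Since $\int ap=\mu(A)$, the continuous integrable functions
\[
g_1=\Big(a-6b-\frac{a(1-a)}\eta\Big)p,\qquad g_2=\Big(1-a-6b-\frac{a(1-a)}\eta\Big)p
\]
have positive integrals. Take $y_t$ and $\ell$ from Theorem \ref{thm:localization}. The function $\ell$ is not identically zero, so it is positive on $(0,1)$. Let $q$ be the probability density on $(0,1)$ proportional to $p(y_t)\ell(t)^{n-1}$, and write $a(t)$ for $a(y_t)$. Then
\begin{equation}\label{eq:needle}
\int aq>6b,\qquad\int(1-a)q>6b,\qquad\int a(1-a)q<\eta .
\end{equation}

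Define
\[
\rho(s,t)=\frac{Z_\Tcal(\omega_{y_s},\omega_{y_t})}{\sqrt{p(y_s)p(y_t)}}\in[0,1],
\]
so that $\rho(t,t)=1$. The function $\sqrt{q(s)q(t)}\,\rho(s,t)$ is a constant multiple of
\[
(\ell(s)\ell(t))^{(n-1)/2}\,Z_\Tcal(\omega_{y_s},\omega_{y_t}),
\]
which is log-concave by Lemma \ref{lem:Z}. Setting $s=t$ shows that $q$ is log-concave.

It remains to check \eqref{eq:sandwich}. Let $k_y$ be the density of $\omega_y|_\Tcal$ with respect to $\mu|_\Tcal$. As $A$ is an atom, $k_y$ is almost everywhere constant on $A$. Therefore
\[
\int_A\sqrt{k_yk_{y'}}\,d\mu=\sqrt{\omega_y(A)\,\omega_{y'}(A)} .
\]
By the Cauchy--Schwarz inequality, the same integral over $A^c$ lies between $0$ and $\sqrt{\omega_y(A^c)\omega_{y'}(A^c)}$. Adding the two integrals gives \eqref{eq:sandwich}. Thus Lemma \ref{lem:1D} applies, and it contradicts \eqref{eq:needle}.
\end{proof}

\subsection{Proof of the dichotomy}

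The next lemma is a form of Krugova's result \cite{Krugova}. We include its short proof.

\begin{lemma}\label{lem:shift}
Let $\mu$ be log-concave and let $V\subset\Hcal$ be a finite-dimensional subspace. If $Z(\mu,\mu^h)>0$ for all small $h\in V$, then $\mu^h\to\mu$ in total variation as $h\to0$ in $V$.
\end{lemma}

\begin{proof}
Let $L$ be continuous, linear and of finite rank. Let $f$ be the log-concave density of the image of $\mu$ under $L$, on its affine hull. If $Lh$ is parallel to this hull, then
\[
Z_{\sigma(L)}(\mu,\mu^h)=\int\sqrt{f(z)f(z-Lh)}\,dz ,
\]
and otherwise $Z_{\sigma(L)}(\mu,\mu^h)=0$. By Pr\'ekopa's theorem and \eqref{eq:martingale}, $h\mapsto Z(\mu,\mu^h)$ is log-concave. It is positive near $0$ in $V$, so its restriction to $V$ is continuous at $0$, where it equals $1$. The total variation distance is at most $(1-Z(\mu,\mu^h)^2)^{1/2}$, which tends to zero.
\end{proof}

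\begin{proof}[\textbf{Proof of Theorem \ref{thm:dichotomy}}]
Assume that $\mu$ and $\nu$ are not singular.

\emph{Step 1: a tail $\sigma$-algebra that is trivial under $\nu$.} For $h\in\Dcal$, define the isometry
\[
T_hf=(d\nu^h/d\nu)^{1/2}f(\cdot-h)
\]
of $L^2(\nu)$. The isometries of a separable Hilbert space form a separable metrizable space in the strong operator topology. Choose $h_1,h_2,\ldots\in\Dcal$ so that $\{T_{h_k}\}$ is dense in $\{T_h:h\in\Dcal\}$. Let $V_N=\mathrm{span}\{h_1,\dots,h_N\}$, and let $\Tcal_N$ consist of the Borel sets invariant under translation by $V_N$. This $\sigma$-algebra is generated by the orthogonal projection onto $V_N^\perp$, so $\Tcal=\bigcap_N\Tcal_N$ is a tail $\sigma$-algebra.

Let $B\in\Tcal$. The identity $T_h\one_B=\one_B\,T_h1$ holds for each $h=h_k$, and hence for all $h\in\Dcal$. Also $T_h\one_B=\one_{B+h}\,T_h1$, and $T_h1>0$ almost everywhere. Thus $\nu(B\triangle(B+h))=0$ for all $h\in\Dcal$. By ergodicity, $\nu(B)\in\{0,1\}$.

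\emph{Step 2: $\mu\ll\nu$ on $\Tcal$.} The Lebesgue decomposition on $\Tcal$ gives $A\in\Tcal$ such that $\nu(A)=1$ and $\mu(\cdot\cap A)\ll\nu$ on $\Tcal$. We have $\mu(A)>0$ because the measures are not singular. If $B\in\Tcal$ and $B\subset A$, then by Step 1 one of $B$ and $A\setminus B$ is $\nu$-null, and hence $\mu$-null. So $A$ is an atom of $\mu$ in $\Tcal$. Theorem \ref{thm:zero-one} gives $\mu(A)=1$, which proves the claim.

\emph{Step 3: $\mu$ is continuous along $V_N$.} Let $\Lambda_N=\int_{V_N}\nu^h\,dh$. This is the product of Lebesgue measure on $V_N$ with the marginal of $\nu$ on $V_N^\perp$. By quasi-invariance, $\Lambda_N\sim\nu$. Let $\mu_{ac}\ne0$ be the absolutely continuous part of $\mu$ with respect to $\nu$. Its density belongs to $L^1(\Lambda_N)$, on which translations by $V_N$ act continuously. Hence, as $h\to0$ in $V_N$,
\[
Z(\mu,\mu^h)\ge Z(\mu_{ac},\mu_{ac}^h)\to\mu_{ac}(\Hcal)>0 .
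\]
By Lemma \ref{lem:shift}, $\mu^h\to\mu$ in total variation as $h\to0$ in $V_N$.

\emph{Step 4: $\mu\ll\nu$.} Let $B$ be a Borel set with $\nu(B)=0$. Define
\[
B_N=\Big\{x:\int_{V_N}\one_B(x+h)\,dh>0\Big\}\in\Tcal_N .
\]
Since $\Lambda_N(B)=0$, Fubini's theorem gives $\nu(B_N)=0$. It also shows that the average of $\mu^h(B)$ over any ball in $V_N$ is at most $\mu(B_N)$. Shrinking the ball to the origin and using Step 3, we obtain $\mu(B)\le\mu(B_N)$ for every $N$. The set $B_\infty=\limsup_NB_N$ belongs to $\Tcal$ and is $\nu$-null. By Step 2,
\[
\mu(B)\le\limsup_N\mu(B_N)\le\mu(B_\infty)=0 .
\]

\emph{Step 5: equivalence.} Let $B=\{d\mu/d\nu>0\}$. Then $\mu\sim\nu|_B$, and $\mu^h\sim\nu|_{B+h}$ for $h\in\Dcal$. If $\mu$ is quasi-invariant, it follows that $\nu(B\triangle(B+h))=0$ for all $h\in\Dcal$. Hence $\nu(B)=1$ and $\mu\sim\nu$. The converse is immediate.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:product}}]
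Draw $x$ from $\nu$. Independently for each $k\ge1$, replace $x_k$ by a standard Gaussian variable with probability $2^{-k}$. Almost surely only finitely many coordinates are replaced, so the resulting law $\tilde\nu$ belongs to $\Pcal(\Hcal)$. It is a product measure with positive densities. With positive probability no coordinate is replaced, so $\nu\ll\tilde\nu$. Thus $\mu$ is not singular to $\tilde\nu$, and Theorem \ref{thm:dichotomy} gives $\mu\ll\tilde\nu$.

The measure $\tilde\nu$ is a countable mixture, indexed by the finite set of replaced coordinates. Each component, restricted to $\Omega$, is absolutely continuous with respect to $\nu$. Hence $\mu|_\Omega\ll\nu$. Since $\nu(\Omega)=1$, the rest of $\mu$ is singular to $\nu$.
\end{proof}

\subsection{Proof of the bounds on the divergences}

We first show that a log-likelihood ratio has an exponential tail when the geometric mixture remains log-concave beyond an endpoint. For related deviation bounds for convex functions, see \cite{PV}.

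\begin{lemma}\label{lem:tail}
Let $\pi$ have a log-concave probability density $f$ on $\R^n$. Let $\lambda:\{f>0\}\to\R$ be such that $e^\lambda f$, extended by zero, is log-concave. Then for $R\in\R$ and $s\ge0$,
\[
\pi(\lambda>R+s)\le\pi(\lambda>R)\,\exp\Big(-s\int_{\{\lambda\le R\}}e^{\lambda-R}\,d\pi\Big).
\]
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, $M(r)=\int\min(e^\lambda f,e^rf)\,dx$ is log-concave in $r$. We have $0<M(r)\le e^r$, and the right derivative is $M'(r)=e^r\pi(\lambda>r)$. With $\beta=M'(R)/M(R)$, concavity of $\log M$ gives
\[
M'(R+s)\le\beta M(R+s)\le\beta M(R)e^{\beta s}=M'(R)e^{\beta s}.
\]
Thus $\pi(\lambda>R+s)\le\pi(\lambda>R)e^{-(1-\beta)s}$. Finally,
\[
1-\beta=\frac1{M(R)}\int_{\{\lambda\le R\}}e^\lambda\,d\pi\ge\int_{\{\lambda\le R\}}e^{\lambda-R}\,d\pi .\qedhere
\]
\end{proof}

To meet the hypothesis of this lemma, we condition on a noisy observation, as in Eldan's stochastic localization \cite{Eldan}. Let $H^2(\mu,\nu)=2-2Z(\mu,\nu)$ be the squared Hellinger distance.

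\begin{proposition}\label{prop:finite}
Let $\mu$ have a log-concave density $p$ on $\R^n$ and Poincar\'e constant $K$. Let $\nu$ have a positive density $e^{-W}$ such that $\frac\kappa2|x|^2-W$ is convex. Then, with $\delta=\delta(\mu,\nu)$,
\[
\KL(\mu\|\nu)\le c\,(1+\kappa K)\,\delta^{-4}\,H^2(\mu,\nu).
\]
\end{proposition}

\begin{proof}
Write $H^2=H^2(\mu,\nu)$, and let $\lambda=\log p+W$ on $\{p>0\}$. Put
\[
R=\log(4/\delta),\qquad B=\{|\lambda|\le R\},\qquad b=\mu(B),\qquad\eta=1-b .
\]
Since $\int e^{-\lambda}d\mu\le1$, we have $\mu(\lambda<-R)\le e^{-R}$. Hence $\delta=\int\min(1,e^{-\lambda})\,d\mu\le b+2e^{-R}$. Also $|1-e^{-\lambda/2}|\ge1/2$ outside $B$, and $\int(1-e^{-\lambda/2})^2d\mu\le H^2$. Therefore
\begin{equation}\label{eq:b}
b\ge\delta/2,\qquad\eta\le4H^2 .
\end{equation}

For all real $u$ we have $u-1+e^{-u}\le(1+u_+)(1-e^{-u})^2$. For $u\ge0$ this follows from $1-e^{-u}\ge u/(1+u)$, and for $u\le0$ from comparing power series in $-u$. Taking $u=\lambda/2$ gives
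\begin{equation}\label{eq:KLsplit}
\KL(\mu\|\nu)=H^2+\int(\lambda-2+2e^{-\lambda/2})\,d\mu\le(3+R)H^2+\int(\lambda-R)_+\,d\mu .
\end{equation}

It remains to bound the last integral. Let $Y=X+\kappa^{-1/2}G$, where $X\sim\mu$ and $G$ is an independent standard Gaussian vector. The law $\pi_y$ of $X$ given $Y=y$ has density $f_y\propto p(x)e^{-\kappa|x-y|^2/2}$. Both $f_y$ and
\[
e^\lambda f_y\propto p(x)^2\,e^{W(x)-\kappa|x-y|^2/2}
\]
are log-concave. Consider the closed set $\Gamma=\{y:\pi_y(B)\ge b/2\}$. From $\E\,\pi_Y(B)=b$ and Markov's inequality,
\begin{equation}\label{eq:Gamma}
\bP(Y\in\Gamma)\ge b/2,\qquad\bP(Y\notin\Gamma)\le2\eta .
\end{equation}
Let $\theta=e^{-2R}b/2\ge\delta^3/64$. Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:good}
\pi_y(\lambda>R+s)\le\pi_y(B^c)\,e^{-\theta s},\qquad y\in\Gamma,\ s\ge0 .
\end{equation}

We transfer this estimate to other points by a Harnack inequality of the type in \cite{Wang}. Let $\psi$ be the logarithmic Laplace transform of $\pi_y$. Every exponential tilt of $\pi_y$ has covariance at most $I/\kappa$, by the Brascamp--Lieb inequality \cite{BL}. So $\nabla^2\psi\le I/\kappa$, and with $v=\kappa(y'-y)$,
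\[
\int\Big(\frac{d\pi_{y'}}{d\pi_y}\Big)^2d\pi_y=e^{\psi(2v)-2\psi(v)+\psi(0)}\le e^{\kappa|y-y'|^2}.
\]
Let $d(y')=\mathrm{dist}(y',\Gamma)$, and take for $y$ a nearest point of $\Gamma$. The Cauchy--Schwarz inequality and \eqref{eq:good} yield
\begin{equation}\label{eq:bad}
\pi_{y'}(\lambda>R+s)\le\min\big\{1,\,e^{(\kappa d(y')^2-\theta s)/2}\big\}.
\end{equation}

By tensorization, the law of $Y$ has Poincar\'e constant at most $K+1/\kappa$. The function $d$ is $1$-Lipschitz and vanishes on $\Gamma$, where its gradient vanishes almost everywhere. Also $(\E\,d(Y))^2\le\bP(Y\notin\Gamma)\,\E\,d(Y)^2$. Hence
\[
\bP(Y\in\Gamma)\,\E\,d(Y)^2\le\Var\,d(Y)\le(K+1/\kappa)\,\bP(Y\notin\Gamma).
\]
By \eqref{eq:Gamma}, $\kappa\,\E\,d(Y)^2\le4(1+\kappa K)\eta/b$.

Now integrate \eqref{eq:good} and \eqref{eq:bad} over $s\ge0$, and average over $Y\in\Gamma$ and $Y\notin\Gamma$ respectively. We obtain
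\[
\int(\lambda-R)_+\,d\mu\le\frac{\eta+2\,\bP(Y\notin\Gamma)+\kappa\,\E\,d(Y)^2}{\theta}\le\frac{9(1+\kappa K)\,\eta}{\theta b}.
\]
Together with \eqref{eq:b} and \eqref{eq:KLsplit}, this proves the proposition.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:KL}}]
Let $\mu^{(n)},\nu^{(n)}$ be the laws under $\mu,\nu$ of the coordinates $(\xi_1,\dots,\xi_n)$ associated with $\nu$. Projection gives $\delta(\mu^{(n)},\nu^{(n)})\ge\delta$ and $H^2(\mu^{(n)},\nu^{(n)})\le H^2(\mu,\nu)$. In particular, $\mu^{(n)}$ is not carried by a hyperplane, so it has a log-concave density on $\R^n$.

We bound its covariance. Let $v\in\R^n$ be a unit vector, and let $\sigma^2$ be the variance of $\la v,\xi\ra$ under $\mu^{(n)}$. Under $\nu^{(n)}$ this variance is $1$. By Chebyshev's inequality, $\la v,\xi\ra$ lies in some interval of length $2\sqrt{2/\delta}$ with $\nu^{(n)}$-probability at least $1-\delta/2$. It therefore lies there with $\mu^{(n)}$-probability at least $\delta/2$. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma 5.5]{LV}. Hence $\sigma^2\le32\delta^{-3}$.

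By Theorem \ref{thm:KLS}, $\mu^{(n)}$ has Poincar\'e constant at most $c\delta^{-3}$. Proposition \ref{prop:finite} then gives
\[
\KL(\mu^{(n)}\|\nu^{(n)})\le c\,\kappa\,\delta^{-7}H^2(\mu,\nu).
\]
The $\xi_k$ generate the Borel $\sigma$-algebra, so the left side increases to $\KL(\mu\|\nu)$. Finally, the bound $H^2\le\KL$ and the triangle inequality for $H$ through $(\mu+\nu)/2$ give $H^2(\mu,\nu)\le4\,\JS(\mu\|\nu)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:FH}}]
If (1), (2) and (3) hold, then $\mu\ll\Ncal(m,C)\sim\mu_*$. Conversely, suppose that $\mu$ and $\mu_*$ are not singular. Theorem \ref{thm:KL} gives $\KL(\mu\|\mu_*)<\infty$. The finite-dimensional marginals of $\mu$ then have densities, so those of $\Ncal(m,C)$ are nondegenerate. The logarithm of a ratio of two Gaussian densities is a quadratic polynomial, and so has the same integral under the marginals of $\mu$ and of $\Ncal(m,C)$. This proves
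\[
\KL(\mu\|\mu_*)=\KL(\mu\|\Ncal(m,C))+\KL(\Ncal(m,C)\|\mu_*)
\]
for the marginals, and hence on $\Hcal$ by taking increasing limits. Both terms on the right are finite. Theorem \ref{thm:FH} now gives (1), (2) and the stated formula.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:GJS}}]
If the measures are not singular, Theorem \ref{thm:KL} applies in both directions, so $\mu_0\sim\mu_1$. Substituting the density of $\mu_\alpha$, as in \cite{Nielsen25}, gives
\[
\JS_{G_\alpha}(\mu_0\|\mu_1)=\alpha(1-\alpha)\big[\KL(\mu_0\|\mu_1)+\KL(\mu_1\|\mu_0)\big]+\log Z_\alpha .
\]
Since $Z_\alpha\le1$, the upper bound follows from Theorem \ref{thm:KL}. The lower bound follows from
\[
\JS_{G_{1/2}}(\mu_0\|\mu_1)=\JS(\mu_0\|\mu_1)+\KL\left(\tfrac{\mu_0+\mu_1}2\middle\|\mu_{1/2}\right).\qedhere
\]
\end{proof}

\end{document}
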